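\documentclass[aps,pre,showkeys,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\def\Sym{{\mathfrak S}}
\def\tK{{\widetilde K}}
\def\one{{\mathbf 1}}
\def\perm{\mathrm{perm}}

\begin{document}

\title{Nonlinear statistics of Jacobi ensembles, Jack polynomials and one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Luque and Vivo for the joint moments
$\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle$ of Jacobi eigenvalues. It holds for every
$\beta>0$ and every weight $x^{\alpha-1}(1-x)^{\gamma-1}$ with $\alpha,\gamma>0$, and it uses
neither Kadell's integral nor Selberg's. Integration by parts gives a recurrence for the averages
of Jack polynomials. Their values at $(1,\dots,1)$ obey the same recurrence with one parameter
shifted, and this solves it without knowledge of its coefficients. The two determinantal formulas
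of Luque and Vivo for $\beta=2$ are also recovered, in a few lines each.
\end{abstract}
\keywords{Random matrices, nonlinear statistics, Jacobi ensemble, Jack polynomials, Kadell integral.}
\maketitle

\section{Introduction}

Let $T_1,\dots,T_N$ be the eigenvalues of an invariant random matrix with weight $\omega\geq0$ and
Dyson index $\beta=2c$. Averages over the ensemble take the form
\begin{equation}\label{average}
\langle f\rangle=\frac1Z\int f(T)\,w(T)\,dT,\qquad
w(T)=|\Delta(T)|^{2c}\prod_{i=1}^N\omega(T_i),\qquad
\Delta(T)=\prod_{i<j}(T_i-T_j),
\end{equation}
where $Z=\int w\,dT$. We are mainly concerned with the Jacobi weight
\begin{equation}\label{jacobi}
\omega(x)=x^{\alpha-1}(1-x)^{\gamma-1},\qquad 0<x<1,\qquad \alpha,\gamma>0 .
\end{equation}
For $\gamma=1$ and $\beta=1,2,4$ it governs the transmission eigenvalues of a chaotic cavity.
Higher moments of the conductance and of the shot noise then reduce to averages of products of
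different eigenvalues \cite{novaes,kss}.

Luque and Vivo \cite{lv} obtained two results on such nonlinear statistics. The first writes the
average of a permanent, for $\beta=2$, as a sum of $N!$ determinants. The second writes a joint
moment, for $\gamma=1$ and $\beta=1,2,4$, as a sum whose length stays bounded as $N$ grows.

To state the second result, let $\lambda=(\lambda_1\geq\dots\geq\lambda_N\geq0)$ be a partition,
and let $\lambda^!$ be the product of the factorials of the multiplicities of its entries, zeros
included. Expand the monomial symmetric polynomial as $m_\lambda=\sum_\mu\tK_\lambda^\mu P_\mu$ in
the Jack polynomials $P_\mu=P_\mu^{(1/c)}(T_1,\dots,T_N)$. All partitions have at most $N$ parts.
Write $\one=(1,\dots,1)$ and $(a)_k=a(a+1)\cdots(a+k-1)$. We prove that for the weight
\eqref{jacobi} and every $c>0$,
\begin{equation}\label{main}
\boxed{\;\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle
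=\frac{\lambda^!}{N!}\sum_\mu\tK_\lambda^\mu\,P_\mu(\one)\,R_\mu,\qquad
R_\mu=\prod_{i=1}^N\frac{(\alpha+c(N-i))_{\mu_i}}{(\alpha+\gamma+c(2N-i-1))_{\mu_i}}\;}
\end{equation}

The whole difficulty of \eqref{main} lies in the identity
\begin{equation}\label{kadell}
\langle P_\mu\rangle=P_\mu(\one)\,R_\mu ,
\end{equation}
which is Kadell's integral divided by Selberg's. For $\beta=1,4$, Ref.~\cite{lv} quotes both
integrals. Macdonald conjectured \eqref{kadell}, and proofs were given by Kadell \cite{kadell},
Kaneko \cite{kaneko} and Macdonald \cite[VI.10]{macdonald}; see \cite{fw} for the history. The
shortest proof known to us is Warnaar's \cite{warnaar}. It is an induction on $N$ resting on two
other multiple integrals, those of Okounkov--Olshanski and of Dixon--Anderson, and it also delivers
the values of $Z$ and $P_\mu(\one)$. Our proof of \eqref{kadell} needs neither these integrals nor
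these values. From the theory of Jack polynomials it takes only the eigenvalue equations that
characterize them and two elementary properties.

Several of the ingredients are old. Integration by parts in the Selberg density is Aomoto's method
\cite{aomoto}. The operators we use, and their action on Jack polynomials, are standard in the
theory of multivariate Jacobi polynomials \cite{hyper,bf}. Recurrences that add or remove boxes
were used for the Gaussian and Laguerre weights in \cite{mo,bks}. The closest argument is that of
Chen, Wang and Zhang \cite{cwz}, who treat the more general Selberg averages of generalized Jack
polynomials. They derive a one-box recurrence by integration by parts, compute its coefficients
from a Macdonald Pieri rule, and sum them by residues. What we add is a way to solve the recurrence
for \eqref{kadell} with its coefficients left unknown, by comparing the average with evaluation at
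$\one$. We have not found this shortcut in the literature.

The paper is arranged as follows. Section~\ref{secperm} treats permanents for $\beta=2$.
Section~\ref{secjacobi} treats the Jacobi weight, first in the determinantal form special to
$\beta=2$, $\gamma=1$, and then in general. Section~\ref{secconcl} contains closing remarks.
Appendix~\ref{appjack} states the facts about Jack polynomials that we quote and proves the one
consequence of them that we need.

\section{Statistics of permanents for $\beta=2$}\label{secperm}

Assume that $0<Z<\infty$ and that $\omega(x)\psi_i(x)x^k$ is integrable for $1\leq i\leq N$ and
$0\leq k\leq 2N-2$. The only tool is the relabelling that underlies Andr\'eief's identity
\cite{andreief}. If $A(T)$ is antisymmetric, the $N!$ terms of a determinant contribute equally
when integrated against $A$:
\begin{equation}\label{relabel}
\int\det\bigl(f_j(T_i)\bigr)\,A(T)\,dT=N!\int\prod_{i=1}^Nf_i(T_i)\,A(T)\,dT .
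\end{equation}
Let $\mathbf\Psi=(\psi_i(T_j))$. Since $\Delta^2=\det(T_i^{j-1})^2$, we apply \eqref{relabel} with
$f_j(x)=x^{j-1}$ and $A=\perm(\mathbf\Psi)\det(T_i^{j-1})\prod_i\omega(T_i)$. Expanding the
permanent gives
\[
Z\,\langle\perm(\mathbf\Psi)\rangle
=N!\sum_{\sigma\in\Sym_N}\int\det\Bigl(\omega(T_i)\,\psi_{\sigma(i)}(T_i)\,T_i^{i+j-2}\Bigr)\,dT .
\]
Row $i$ depends on $T_i$ alone, so the rows can be integrated separately:
\begin{equation}\label{permformula}
\boxed{\;\langle\perm(\mathbf\Psi)\rangle=\frac{N!}{Z}\sum_{\sigma\in\Sym_N}
\det\Bigl(\int\omega(x)\,\psi_{\sigma(i)}(x)\,x^{i+j-2}\,dx\Bigr)_{1\leq i,j\leq N}\;}
\end{equation}
This is the first result of \cite{lv}, obtained without hyperdeterminants.

\section{Symmetric function expansions for the Jacobi weight}\label{secjacobi}

The polynomial $m_\lambda$ is a sum of $N!/\lambda^!$ monomials, which all have the same average.
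Therefore
\begin{equation}\label{reduce}
\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle
=\frac{\lambda^!}{N!}\sum_\mu\tK_\lambda^\mu\,\langle P_\mu\rangle ,
\end{equation}
and it remains to compute $\langle P_\mu\rangle$.

\subsection{The unitary case ($\beta=2$, $\gamma=1$)}

Here $P_\mu$ is the Schur polynomial $s_\mu=\det(T_i^{\mu_j+N-j})/\Delta$, whose average goes back
to Hua (see \cite{kss}). Section~\ref{secgeneral} covers this case too, but the form printed in
\cite{lv} can be reached directly, with no Cauchy determinant.

Put $a_i=\mu_i+N-i+\alpha$. Apply \eqref{relabel}, write $\Delta=\det((1-T_i)^{j-1})$, and integrate
row by row using $\int_0^1x^{a-1}(1-x)^{j-1}dx=(j-1)!/(a)_j$:
\[
\frac{Z\langle s_\mu\rangle}{N!}=\int_{[0,1]^N}\prod_iT_i^{a_i-1}\,\Delta(T)\,dT
=\det\left(\frac{(j-1)!}{(a_i)_j}\right)
=\frac{\prod_j(j-1)!}{\prod_i(a_i)_N}\,\det\bigl((a_i+j)_{N-j}\bigr).
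\]
The polynomial $(a+j)_{N-j}$ is monic of degree $N-j$ in $a$, so the last determinant equals
$\prod_{i<j}(a_i-a_j)$. Also $\prod_j(j-1)!=\prod_{i<j}(j-i)$. Hence \eqref{reduce} becomes
\begin{equation}\label{unitary}
\boxed{\;\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle
=\lambda^!\,\frac{\prod_{i<j}(j-i)}{Z}\sum_\mu\tK_\lambda^\mu\,
\frac{\prod_{i<j}(\mu_i-\mu_j+j-i)}{\prod_{i,j=1}^N(\mu_i+N-i+j+\alpha-1)}\;}
\end{equation}
This is the Schur expansion of \cite{lv}, with one sign corrected. The prefactor is printed there
as $\prod_{i<j}(i-j)$, which would give $\langle1\rangle=-1$ for $N=2$.

\subsection{The orthogonal and symplectic cases, and every $\beta>0$}\label{secgeneral}

We now prove \eqref{kadell} for all $\alpha,\gamma,c>0$. With $\partial_i=\partial/\partial T_i$,
define
\[
E_k=\sum_iT_i^k\partial_i,\qquad
D_k=\sum_iT_i^k\Bigl(\partial_i+\sum_{j\neq i}\frac{2c}{T_i-T_j}\Bigr)\partial_i,\qquad
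L=D_2-D_1+(\alpha+\gamma)E_1 .
\]
These operators preserve symmetric polynomials. To the box $s=(i,j)$ of a Young diagram attach the
number $u_s=j-1+c(N-i)\geq0$, and set $\alpha'=\alpha+\gamma+c(N-1)$. In this notation
\begin{equation}\label{Rbox}
R_\mu=\prod_{s\in\mu}\frac{\alpha+u_s}{\alpha'+u_s}.
\end{equation}

Two tools are needed (see Appendix~\ref{appjack}):
\begin{itemize}
\item The eigenvalue equation
\begin{equation}\label{eigen}
D_2P_\mu=d_\mu P_\mu,\qquad d_\mu=2\sum_{s\in\mu}u_s .
\end{equation}
\item The fact that $E_0$ removes a single box:
\begin{equation}\label{onebox}
E_0P_\mu=\sum_sb_s\,P_{\mu-s}.
\end{equation}
Here $s$ runs over the boxes whose removal from $\mu$ leaves a partition $\mu-s$. The values of
the constants $b_s=b_s(\mu)$ play no role.
\end{itemize}

The proof rests on the following pair of identities.

\begin{Lemma}\label{lemtwo}
For every symmetric polynomial $f$,
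\begin{equation}\label{two}
\langle Lf\rangle=\alpha\,\langle E_0f\rangle,\qquad\qquad (Lf)(\one)=\alpha'\,(E_0f)(\one).
\end{equation}
\end{Lemma}

\noindent{\it Proof.} By the product rule,
\[
\sum_i\partial_i\bigl(T_i(1-T_i)\,w\,\partial_if\bigr)=w\,(\alpha E_0-L)f .
\]
As a function of $T_i$, the expression $T_i(1-T_i)\,w\,\partial_if$ is absolutely continuous on
$[0,1]$ and vanishes at both ends. Integrating over the cube gives the first
identity.\footnote{Fubini's theorem applies. Each term of the $i$th derivative is bounded by a
multiple of $w$, or of $|T_i-T_j|^{2c-1}\prod_{k\neq i}\omega(T_k)$ for some $j\neq i$, and these
functions are integrable.}

For the second, pair the terms $(i,j)$ and $(j,i)$ in $D_2-D_1$:
\[
(D_2-D_1)f=\sum_iT_i(T_i-1)\partial_i^2f
+2c\sum_{i<j}\left[(T_i+T_j-1)\,\partial_if+T_j(T_j-1)\,\frac{\partial_if-\partial_jf}{T_i-T_j}\right].
\]
The last quotient is a polynomial. At $T=\one$ only the terms $\partial_if(\one)$ survive, and by
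symmetry each equals $(E_0f)(\one)/N$. Their total contribution is $c(N-1)(E_0f)(\one)$. Since
$(E_1f)(\one)=(E_0f)(\one)$, the second identity follows. \hfill$\square$

\medskip
We apply the lemma to $f=P_\mu$. The operator $E_0$ commutes with each $\partial_i$ and with
multiplication by each $T_i-T_j$, so $E_0D_2-D_2E_0=2D_1$. By \eqref{eigen} and \eqref{onebox},
\[
D_1P_\mu=\frac12\sum_s(d_\mu-d_{\mu-s})\,b_s\,P_{\mu-s}=\sum_su_s\,b_s\,P_{\mu-s}.
\]
Homogeneity gives $E_1P_\mu=|\mu|P_\mu$. Thus $LP_\mu=\kappa_\mu P_\mu-\sum_su_sb_sP_{\mu-s}$,
where $\kappa_\mu=d_\mu+(\alpha+\gamma)|\mu|$. The two identities \eqref{two} now read
\begin{align}
\kappa_\mu\,\langle P_\mu\rangle&=\sum_sb_s\,(\alpha+u_s)\,\langle P_{\mu-s}\rangle,\label{rec1}\\
\kappa_\mu\,P_\mu(\one)&=\sum_sb_s\,(\alpha'+u_s)\,P_{\mu-s}(\one).\label{rec2}
\end{align}

Identity \eqref{kadell} follows by induction on $|\mu|$. It is trivial for $\mu=0$. For
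$\mu\neq0$, the product \eqref{Rbox} satisfies $(\alpha+u_s)R_{\mu-s}=(\alpha'+u_s)R_\mu$. So
\eqref{rec1}, the induction hypothesis and \eqref{rec2} give
\[
\kappa_\mu\langle P_\mu\rangle=\sum_sb_s(\alpha+u_s)R_{\mu-s}\,P_{\mu-s}(\one)
=R_\mu\sum_sb_s(\alpha'+u_s)\,P_{\mu-s}(\one)=\kappa_\mu R_\mu P_\mu(\one).
\]
Since $\kappa_\mu>0$, this proves \eqref{kadell}. Together with \eqref{reduce}, it proves
\eqref{main}. \hfill$\square$

\medskip
For $\gamma=1$ and $c=\frac12,2$, formula \eqref{main} is the rule given in \cite{lv} for
$\beta=1,4$. That rule replaces each Jack polynomial by $\lambda^!/N!$ times the quotient of
Kadell's product of Gamma functions by Selberg's, and this quotient is $P_\mu(\one)R_\mu$. The
normalization $J_\mu$ used there makes no difference, because \eqref{kadell} is linear in $P_\mu$.
Only partitions with $|\mu|=|\lambda|$ occur, so the number of terms is bounded independently of
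$N$.

\begin{Example}
Take $N=3$, $\gamma=1$ and $\lambda=[4,3,2]$. Then
\[
m_{[4,3,2]}=P_{[4,3,2]}-\frac{6c}{1+2c}P_{[3,3,3]},\qquad
P_{[3,3,3]}(\one)=1,\qquad P_{[4,3,2]}(\one)=\frac{6(1+3c)}{1+2c}.
\]
Formula \eqref{main} gives
\[
\langle T_1^4T_2^3T_3^2\rangle=\frac{(1+3c)R_{[4,3,2]}-c\,R_{[3,3,3]}}{1+2c}
=R_{[3,3,2]}\;\frac{(\alpha+2c+3)^2+c(2c+1)}{(\alpha+2c+3)(\alpha+4c+4)} .
\]
For $c=\frac12,1,2$ the last numerator is $\alpha^2+8\alpha+17$, $\alpha^2+10\alpha+28$ and
$\alpha^2+14\alpha+59$ respectively. We recover the three rational functions computed separately
in \cite{lv}.
\end{Example}

\section{Conclusions}\label{secconcl}

We have reproved the finite-$N$ formulas \eqref{main}, \eqref{permformula} and \eqref{unitary} of
Luque and Vivo; their large-$N$ conjectures are not considered here. The product form of $R_\mu$
has a simple cause. The Jacobi average annihilates $(L-\alpha E_0)f$, evaluation at $\one$
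annihilates $(L-\alpha'E_0)f$, and changing $\alpha'$ into $\alpha$ costs one factor
$(\alpha+u_s)/(\alpha'+u_s)$ for each box.

\appendix
\section{Jack polynomials and the removal of one box}\label{appjack}

Let $c>0$, $e=T_1\cdots T_N$ and $\bar\mu_i=\mu_i+c(N-i)$. We quote the following standard facts
from \cite[VI.3 Ex.~3, VI.4 Ex.~2, VI.(4.17), VI.10]{macdonald}. The eigenvalue equations are also
collected in \cite[Sec.~1]{shibukawa}.
\begin{enumerate}
\item $P_\mu$ is $m_\mu$ plus a combination of the $m_\nu$ with $|\nu|=|\mu|$ and $\nu$ below $\mu$
in the dominance order. In particular, the $P_\mu$ form a homogeneous basis of the symmetric
polynomials.
\item $eP_\mu=P_{\mu+\one}$.
\item $P_\mu$ satisfies \eqref{eigen}, and it is an eigenfunction of the Sekiguchi operator:
\[
S(z)=\frac1\Delta\det\Bigl(T_i^{N-j}\bigl(T_i\partial_i+c(N-j)+z\bigr)\Bigr),\qquad
S(z)P_\mu=\chi_\mu(z)P_\mu,\qquad \chi_\mu(z)=\prod_{i=1}^N(z+\bar\mu_i).
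\]
The determinant is unambiguous, because entries in different rows commute.
\end{enumerate}

Equation \eqref{onebox} is the qualitative part of a known Pieri formula
\cite[Eq.~(1.2)]{shibukawa}. To keep the argument complete we deduce it from these three facts.
Commutators of $E_0$ with $S(z)$ are studied in \cite{shibukawa}, starting from the Pieri formula;
here we go in the opposite direction.

\medskip
\noindent{\it Proof of \eqref{onebox}.} Put $q_j(x)=x^{N-j}$ and
\[
\Omega=e^{-1}S(0)=\frac1\Delta\det\bigl(q_j(T_i)\,\partial_i+c\,q_j'(T_i)\bigr).
\]
Taking the commutator of $E_0$ with this determinant replaces $q_j$ by $q_j'$ in one column at a
time. The new column is zero or proportional to the next one. As $E_0\Delta=0$, it follows that
$E_0\Omega=\Omega E_0$.

Use fact 2 to define $P_\nu$ for all weakly decreasing integer vectors $\nu$. These form a basis
of the symmetric Laurent polynomials. Since $S(0)\,e^z=e^zS(z)$, where $e^z=(T_1\cdots T_N)^z$,
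fact 3 gives
\[
\Omega(e^zP_\nu)=\chi_\nu(z)\,e^{z-1}P_\nu .
\]
Expand $E_0P_\mu=\sum_\nu b_\nu P_\nu$ and $(\sum_iT_i^{-1})P_\mu=\sum_\nu a_\nu P_\nu$, where
$|\nu|=|\mu|-1$. Then
\[
E_0(e^zP_\mu)=e^z\sum_\nu(b_\nu+za_\nu)P_\nu .
\]
Applying $\Omega E_0=E_0\Omega$ to $e^zP_\mu$ and comparing coefficients, we find for all $z$
\begin{equation}\label{roots}
(b_\nu+za_\nu)\,\chi_\nu(z)=\bigl(b_\nu+(z-1)a_\nu\bigr)\,\chi_\mu(z).
\end{equation}

Suppose that $b_\nu\neq0$. Then $\nu$ is a partition, since $E_0P_\mu$ is a polynomial. Moreover
$a_\nu\neq0$, for otherwise $\chi_\nu=\chi_\mu$, which contradicts $|\nu|\neq|\mu|$. With
$v=b_\nu/a_\nu$, equation \eqref{roots} becomes
\[
(z+v)\,\chi_\nu(z)=(z+v-1)\,\chi_\mu(z).
\]
So the multiset $\{\bar\nu_i\}$ arises from $\{\bar\mu_i\}$ by lowering one element from $v$ to
$v-1$. Both lists are in decreasing order, and lowering an element cannot raise the $i$th largest.
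Hence $\nu_i\leq\mu_i$ for every $i$. As $|\nu|=|\mu|-1$, the partition $\nu$ is $\mu$ with one box
removed. \hfill$\square$

\end{document}
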